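\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\md}{m^\dagger}
\newcommand{\gd}{g^\dagger}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{The power of adaptivity in operator learning for\\
infinite-dimensional Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogates for Bayesian inverse problems are often pre-trained offline and then
retrained, in a few cycles, near the current solution. Offline learning of finitely
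smooth operators is known to need exponentially many forward solves. We determine
when retraining removes this curse and what each cycle is worth. Let the forward map
have smoothness $s$, let the inverse problem be H\"older stable with exponent
$\theta$, and let the unknown have regularity $\alpha$. If $s\theta>1$, the minimax
inversion error with $N$ solves and a fixed number $J$ of cycles is of order
$(\log N)^{-\alpha(s\theta)^{J+1}}$, down to the resolution of the data. About
$\log\log N$ cycles are necessary and sufficient to reach the rate
$N^{-\alpha\theta+o(1)}$, which is optimal even for linear maps. If $s\theta\le1$,
no amount of adaptivity improves the offline rate. We also show that the polynomial
cost can be moved offline if $\theta=1$ but not if $\theta<1$. Finally, the posterior
itself has a second threshold. It can be approximated in total variation with
polynomially many solves if $s\theta>1+1/\alpha$, and needs exponentially many if
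$s\theta<1+1/\alpha$. The lower bounds hold for all randomized algorithms.
\end{abstract}

\noindent\textbf{Key words.} Operator learning, Bayesian inverse problems, adaptive
surrogates, minimax rates, H\"older stability.

\section{Introduction}

Coefficients, sources and initial states of partial differential equations (PDEs) are
rarely measured directly. They are inferred from noisy observations of the solution,
and the Bayesian approach describes the outcome by a posterior distribution on a
function space \cite{Stuart}. Each evaluation of the likelihood requires a PDE solve,
so the number of solves is the basic measure of cost.

A common remedy is to replace the forward map by a learned operator such as a DeepONet
\cite{Lu}. Holomorphic operators can be learned at algebraic rates \cite{CD}. For
operators with finitely many derivatives, the error decays only as a power of the
logarithm of the number of solves, whatever the architecture. This is the
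\emph{curse of data complexity} \cite{KLM,AGM}; see \cite{BFN,SWZ} for recent surveys.

An inverse problem, however, does not need an accurate surrogate everywhere. This has
led to methods that train near the posterior \cite{LM,Conrad,Cleary}. Gao, Yan and
Zhou \cite{GYZ} developed the idea for operator learning. They pre-train a DeepONet
before the data arrive, invert it, select an anchor point, retrain with a batch of
solves near the anchor, and repeat. They conjecture that this is more accurate than
offline training, and they support the conjecture numerically. Their analysis covers
linear maps with a uniformly accurate surrogate. Their scheme raises three questions.
Does retraining overcome the curse? How many cycles does it need? How much of the work
can be done offline?

Existing theory does not answer these questions. Known rates for posterior-oriented
Gaussian process designs \cite{KH,HSTZ,Li} concern a fixed finite dimension. On the
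inverse problems side, de Hoop, Qiu and Scherzer \cite{dHQS} proved local convergence
of the Landweber iteration for maps with a Lipschitz derivative and a stability
exponent above $1/2$. Alberti and Santacesaria \cite{AS} made such iterations global
for finite-dimensional unknowns by starting from a net. These two papers are the
closest to our upper bounds. Polynomial-time sampling is known under local curvature
and a warm start \cite{NW}, and warm starts can be built from the structure of
particular PDEs \cite{Wang}. The lower bounds of \cite{BMNW} concern local Markov
chains. To our knowledge, no matching upper and lower bounds were known for adaptive
surrogates of nonlinear operators in infinite dimension.

We prove such bounds. Let $s$ be the smoothness of the forward map, $\theta$ the
stability exponent and $\alpha$ the regularity of the unknown, and put
$\kappa=s\theta$. The contributions are the following.
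\begin{itemize}
\item We determine the minimax inversion error for every number of cycles
(Theorem~\ref{thm:cycles} and Table~\ref{tab}). Retraining removes the curse exactly
when $\kappa>1$. In that case each cycle multiplies the convergence exponent by
$\kappa$, and no method does better.
\item For $\theta=1$, polynomial pre-training reduces the online cost to a
logarithmic number of solves. For $\theta<1$, it leaves the exponent of the online
cost unchanged (Theorem~\ref{thm:online}).
\item The posterior can be approximated at polynomial cost if $\kappa>1+1/\alpha$, and
cannot if $\kappa<1+1/\alpha$ (Theorem~\ref{thm:post}). Between the two thresholds,
optimal point estimation is cheap and uncertainty quantification is exponentially
expensive.
\item For analytic operators, offline training already attains the optimal exponent
(Proposition~\ref{prop:analytic}).
\end{itemize}

\begin{table}[ht]
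\centering
\begin{tabular}{lccc}
\toprule
 & offline only & $J$ cycles, $J$ fixed & any number of cycles\\
\midrule
$C^s$, $\kappa\le1$ & $\exp\Theta(\epsilon^{-1/(\alpha\kappa)})$ & as offline & as offline\\
$C^s$, $\kappa>1$ & $\exp\Theta(\epsilon^{-1/(\alpha\kappa)})$ &
 $\exp\Theta(\epsilon^{-1/(\alpha\kappa^{J+1})})$ & $\epsilon^{-1/(\alpha\theta)+o(1)}$\\
analytic & $\epsilon^{-1/(\alpha\theta)+o(1)}$ & as offline & as offline\\
\bottomrule
\end{tabular}
\caption{Number of solves necessary and sufficient for an inversion error $\epsilon$
above the resolution of the data.}
\label{tab}
\end{table}

Section~\ref{sec:back} describes the problem and the cost model.
Section~\ref{sec:frame} gives the algorithm and the main theorems.
Section~\ref{sec:ex} proves the lower bounds by four examples, and
Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:back}

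\subsection{Infinite-dimensional Bayesian inverse problems}

We expand the unknown in an orthonormal basis and take $\mathcal M=\ell^2$. Fix
$\alpha>0$ and let
\[
 b_j=j^{-\alpha-1/2},\qquad K=\{m\in\mathcal M:\ |m_j|\le b_j\text{ for all }j\ge1\}.
\]
The prior $\nu_0$ is the law of $(b_j\zeta_j)_{j\ge1}$. The $\zeta_j$ are i.i.d.\ with
a density on $[-1,1]$ that is even, log-concave and bounded below, for instance a
uniform or truncated Gaussian density. For a forward map
$\G:\mathcal M\to\R^{N_y}$, the data and the posterior are
\[
 y=\G(\md)+\sigma\xi,\quad \xi\sim\mathcal N(0,I),\qquad
 \nu(\mathrm dm)\propto\exp\Big(-\frac{\|y-\G(m)\|^2}{2\sigma^2}\Big)\nu_0(\mathrm dm).
\]
The truth $\md$ is any point of $K$ and need not be typical for the prior. We write
$\gd=\G(\md)$ and index the noise level by an integer $n$:
\[
 \sigma=n^{-\alpha-1/2},\qquad \delta=n^{-\alpha},\qquad\text{so that}\quad
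 \delta^2/\sigma^2=n .
\]
Thus $\delta=\sigma^{2\alpha/(2\alpha+1)}$ is the usual nonparametric rate.

For an index set $I$, let $m_I$ be the restriction of $m$ to $I$, and let
$I(d)=\{d,\dots,2d-1\}$. Every $m\in K$ satisfies
\begin{equation}\label{tail}
 \|m_{I(d)}\|\le d^{-\alpha},\qquad \|m_{\{j>d\}}\|\le Cd^{-\alpha}\qquad(d\ge1).
\end{equation}
Throughout, $c$ and $C$ are positive constants that may change between occurrences.
They depend only on $\alpha$, the density of $\zeta_j$, and the parameters
$s,\theta,M$ below. They never depend on $N_y$, $n$ or the budgets of an algorithm.
Closed balls are written $B(m,r)$.

\begin{lemma}\label{lem:geom}
Let $0<r\le1$. Then $\nu_0(B(m,r))\ge\exp(-Cr^{-1/\alpha})$ for all $m\in K$, and an
$r$-separated subset of $K$ has at most $\exp(Cr^{-1/\alpha})$ points.
\end{lemma}

\begin{proof}
By \eqref{tail}, the points $m'\in K$ with $|m'_j-m_j|\le b_d$ for all $j\le d$ lie
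within $Cd^{-\alpha}$ of $m$. Their prior mass is at least
$\prod_{j\le d}(cb_d/b_j)=c^d(d!/d^d)^{\alpha+1/2}\ge e^{-Cd}$. Take $d$ of order
$r^{-1/\alpha}$. The second claim follows because the balls of radius $r/3$ about
$r$-separated points are disjoint.
\end{proof}

\subsection{Forward operators and their surrogates}

Fix $s>1$ and $0<\theta\le1$, and put $k=\lceil s\rceil-1$ and $\kappa=s\theta$. Let
$K_1$ be the open unit neighborhood of $K$. We write $|\G|_s$ for the maximum of
$\sup_{K_1}\|D^p\G\|$, $1\le p\le k$, and the $(s-k)$-H\"older constant of $D^k\G$ on
$K_1$. Fr\'echet derivatives carry their multilinear operator norms.

\begin{assumption}[Smoothness]\label{as:smooth}
$|\G|_s\le M$.
\end{assumption}

\begin{assumption}[Stability]\label{as:stab}
$\|m-m'\|\le M\big(\|\G(m)-\G(m')\|+\delta\big)^\theta$ for all $m,m'\in K$.
\end{assumption}

We call such maps \emph{admissible}. Suppose that $\G=\mathcal O\circ\mathcal F$, with
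$\mathcal F$ the parameter-to-state map. Then Assumption~\ref{as:stab} holds when
$\mathcal F$ is H\"older stable and the sensors $\mathcal O$ resolve the state to
accuracy $\delta$. Some additive term is unavoidable with finitely many sensors.
H\"older stability is known for Darcy flow and several other problems \cite{Nickl}.

An algorithm knows the prior, $\sigma$ and $s,\theta,M$. It learns about $\G$ only
through \emph{solves}, that is, evaluations at points of its choice. It has
\emph{budget} $(N,Q,J)$ if it works as follows.
\begin{itemize}
\item Offline, without seeing $y$, it makes at most $N$ solves. Each may depend on the
results of the earlier ones.
\item It then receives $y$ and performs at most $J$ \emph{cycles}, with at most $Q$
solves in all. A cycle is one batch of solves, chosen from everything seen before it.
\item It returns a point $\widehat m$ or a probability measure $\widehat\nu$.
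\end{itemize}
Randomization is allowed, and all other computation is free. The model therefore
covers every network architecture, training rule and sampler. The minimax inversion
error is
\[
 e(N,Q,J)=\inf_{\text{algorithms}}\ \sup_{\G\text{ admissible}}\ \sup_{\md\in K}\
 \E\|\widehat m-\md\| .
\]
We assume that $N$, $n$ and the batch size $q$ used below exceed a constant. In lower
bounds we also assume $N_y\ge2n$ and $M\ge M_0(\alpha,s,\theta)$. The upper bounds
hold for all $N_y$ and $M$.

\section{Adaptive operator learning and its complexity}\label{sec:frame}

\subsection{Local model error reduction}

Our local surrogate is a Taylor polynomial truncated to a hyperbolic cross \cite{DTU}.

\begin{lemma}\label{lem:local}
For every anchor $a\in K$, one batch of at most $q$ solves yields a polynomial map
$T_a$ with
\begin{equation}\label{local}
 \|\G(m)-T_a(m)\|\le M\|m-a\|^s+\eta(q)\quad(m\in K),\qquad
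 \eta(q)=Cq^{-\alpha}(\log q)^{(k-1)(1+\alpha)} .
\end{equation}
Moreover, $\|T_a-P_a\|\le\eta(q)$ on $K$, where $P_a$ is the Taylor polynomial of $\G$
of degree $k$ at $a$.
\end{lemma}

\begin{proof}
Taylor's theorem gives $\|\G(m)-P_a(m)\|\le M\|m-a\|^s$, so it suffices to prove the
last claim. Write $m-a=\sum_{i\ge0}v^{(i)}$ with $v^{(i)}$ supported on $I(2^i)$. By
\eqref{tail}, $\|v^{(i)}\|\le2^{1-\alpha i}$. We have
\begin{equation}\label{expand}
 P_a(m)=\G(a)+\sum_{p=1}^k\frac1{p!}\sum_{i_1,\dots,i_p}
 D^p\G(a)[v^{(i_1)},\dots,v^{(i_p)}].
\end{equation}
At most $k(l+1)^{k-1}$ terms have $i_1+\dots+i_p=l$. Each has norm at most
$C2^{-\alpha l}$ and involves $2^l$ partial derivatives. Keeping the terms with
$l\le L$ therefore costs an error $C(L+1)^{k-1}2^{-\alpha L}$ and leaves at most
$C(L+1)^{k-1}2^L$ partial derivatives.

Replace each of these by a forward difference of step $h<1/k$. Such a difference uses
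at most $2^k$ solves and has error at most $M(kh)^{s-k}$. For $h$ small enough,
independently of $\G$, the total additional error is at most $2^{-\alpha L}$. Now take
the largest $L$ that $q$ solves allow.
\end{proof}

The surrogate has the form $T_a(m)=\sum_i\beta_i(m)\G(m^i)$, where the $m^i$ are the
points of the batch. If $\mathcal O$ is linear, it is the observation of the state
surrogate $\sum_i\beta_i(m)\mathcal F(m^i)$, which has the branch--trunk form of a
DeepONet.

We control the noise by a union bound. Let $\mathcal S\subset\R^{N_y}$ be a set that
does not depend on $\xi$, with $\log|\mathcal S|\le Cn$. Since $\delta^2/\sigma^2=n$,
there is a constant $C_1$ such that the event
\begin{equation}\label{Omega}
 \Omega=\big\{|\langle y-\gd,g-\gd\rangle|\le C_1\delta\|g-\gd\|
 \ \text{ for all }g\in\mathcal S\big\}
\end{equation}
has probability at least $1-e^{-n}$. Expanding the square gives, on $\Omega$,
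\begin{equation}\label{contrast}
 \tfrac12\|g-\gd\|^2-2C_1^2\delta^2\ \le\ \|y-g\|^2-\|y-\gd\|^2\ \le\
 \tfrac32\|g-\gd\|^2+2C_1^2\delta^2\qquad(g\in\mathcal S).
\end{equation}

\subsection{Algorithm summary}

Let $\X$ be a maximal $\delta$-separated subset of $K$. By Lemma~\ref{lem:geom},
$\log|\X|\le Cn$. Anchors are selected by minimizing
\begin{equation}\label{crit}
 \|y-T_a(m)\|^2+\|m-a\|^{2s}.
\end{equation}
The penalty keeps $m$ in the region where $T_a$ is reliable, as in regularized
Gauss--Newton and tensor methods \cite{Nesterov,Birgin}.

\medskip
\noindent\textbf{Algorithm 1} (offline budget $N$, and $J$ cycles of $q$ solves).
\begin{enumerate}
\item \emph{Pre-training.} Let $\mathcal A$ be a maximal $r$-separated subset of $\X$,
where $r=(c\log N)^{-\alpha}$ is chosen so that $|\mathcal A|\le\sqrt N$. For each
$a\in\mathcal A$, build $T_a$ from $\lfloor\sqrt N\rfloor$ solves.
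\item \emph{Inversion.} Minimize \eqref{crit} over $(a,m)\in\mathcal A\times\X$, and
let $a_1$ be the minimizing $m$.
\item \emph{Refinement.} For $t=1,\dots,J$, build $T_{a_t}$ from $q$ solves, and let
$a_{t+1}$ minimize \eqref{crit} over $m\in\X$ with $a=a_t$. Return $a_{J+1}$.
\end{enumerate}

In \eqref{Omega}, let $\mathcal S$ consist of all $\G(m)$ and $T_a(m)$ with
$a,m\in\X$, for both batch sizes.

\begin{proposition}\label{prop:upper}
On $\Omega$ we have $\|a_1-\md\|\le C[(\log N)^{-\alpha\kappa}+\delta^\theta]$. If
$\kappa>1$, then also
\[
 \|a_{J+1}-\md\|\le C\big[(c\log N)^{-\alpha\kappa^{J+1}}+\eta(q)^\theta
 +\delta^\theta\big].
\]
\end{proposition}

\begin{proof}
Consider one minimization of \eqref{crit}. Suppose that its surrogates satisfy
\eqref{local} with a value $\eta$, and that some available anchor $a$ lies within
$\rho$ of $\md$. Choose $m^*\in\X$ within $\delta$ of $\md$. Then
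\[
 \|T_a(m^*)-\gd\|+\|m^*-a\|^s\le M\delta+(M+1)(\rho+\delta)^s+\eta
 \le C(\rho^s+\eta+\delta).
\]
Let $(a',m')$ be the minimizer. Comparing it with $(a,m^*)$ through \eqref{contrast}
gives the same bound, with a larger $C$, for $\|T_{a'}(m')-\gd\|+\|m'-a'\|^s$. By
\eqref{local} the bound passes to $\|\G(m')-\gd\|$. Assumption~\ref{as:stab} now gives
\begin{equation}\label{step}
 \|m'-\md\|\le C(\rho^s+\eta+\delta)^\theta .
\end{equation}

Put $r_t=\|a_t-\md\|$ and $f=(\eta(q)+\delta)^\theta$. In step 2 we may take
$\rho=r+\delta$, and $\eta(\lfloor\sqrt N\rfloor)\le r^s$. In cycle $t$ we may take
$\rho=r_t$. Hence, for some $C_2\ge1$,
\[
 r_1\le C_2\max\{r^\kappa,\delta^\theta\},\qquad r_{t+1}\le C_2\max\{r_t^\kappa,f\}.
\]
This proves the first claim. For $\kappa>1$, put $C_3=C_2^{1/(\kappa-1)}$, so that
$C_3r_{t+1}\le\max\{(C_3r_t)^\kappa,C_3^\kappa f\}$. If $C_3^\kappa f\le1$, induction
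gives $C_3r_t\le\max\{(C_3r)^{\kappa^t},C_3^\kappa f\}$, which is the second claim. If
$C_3^\kappa f>1$, the claim holds because $K$ is bounded.
\end{proof}

\subsection{Optimal rates in the nonlinear case}

Our main theorem shows that Algorithm 1 is optimal for every number of cycles.

\begin{theorem}\label{thm:cycles}
The following bounds hold for all $J\ge0$, with constants independent of $J$.
\begin{enumerate}
\item[(i)] If $\kappa\le1$, then
\[
 c\big[(\log N)^{-\alpha\kappa}+\delta^\theta\big]\le e(N,N,J)\le e(N,0,0)\le
 C\big[(\log N)^{-\alpha\kappa}+\delta^\theta\big].
\]
\item[(ii)] If $\kappa>1$, then
\begin{align*}
 e(N,N,J)&\le C\big[(c\log N)^{-\alpha\kappa^{J+1}}+N^{-\alpha\theta}(\log N)^C
 +\delta^\theta\big],\\
 e(N,N,J)&\ge c\big[(C\log N)^{-\alpha\kappa^{J+1}}
 +N^{-\alpha\theta}e^{-C\sqrt{\log N}}+\delta^\theta\big].
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
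The complement of $\Omega$ contributes at most $Ce^{-n}\le C\delta^\theta$ to the
expected error. The upper bound in (i) is then the first claim of
Proposition~\ref{prop:upper}. For (ii), let $J_*=\lceil\log_\kappa\log N\rceil$ and run
$\min\{J,J_*\}$ cycles with $q=\lfloor N/J_*\rfloor$. Further cycles are not needed,
since $(c\log N)^{-\alpha\kappa^{J_*+1}}\le N^{-\alpha}$. The lower bounds are proved
term by term in Section~\ref{sec:ex}.
\end{proof}

Solving for $N$ at an accuracy $\epsilon\ge C\delta^\theta$ gives the first two rows of
Table~\ref{tab}. For $\kappa>1$, the least number of cycles that makes the cost
polynomial in $1/\epsilon$ is
\[
 \log_\kappa\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}+O(1).
\]
For fixed $J$, Proposition~\ref{prop:upper} attains the optimal rate with online
batches of size polylogarithmic in $N$.

A main motive for pre-training in \cite{GYZ} is to make the online cost much smaller
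than the dimension of the parameter. The next result says when this is possible.

\begin{theorem}\label{thm:online}
Let $\kappa>1$.
\begin{enumerate}
\item[(i)] If $\theta=1$ and $J=\lceil\alpha\log_2N\rceil$, then
$e(N,J,J)\le C[N^{-\alpha}(\log N)^C+\delta]$.
\item[(ii)] If $\theta<1$ and $Q\ge(\log N)^C$, then for all $J$,
\[
 e(N,Q,J)\ge c\,(\log N)^{-\alpha\kappa}\,Q^{-\alpha\theta}e^{-C\sqrt{\log Q}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:rest} and part (ii) in
Section~\ref{sec:linear}.
\end{proof}

With a constant offline budget, Proposition~\ref{prop:upper} already gives the error
$C(Q^{-\alpha\theta+o(1)}+\delta^\theta)$. So for $\theta<1$, pre-training with
$N=\exp(Q^{o(1)})$ solves does not change the online exponent.

We turn to the posterior. The \emph{posterior error} of an algorithm is the supremum of
$\E\,\TV(\widehat\nu,\nu)$ over admissible $\G$ and $\md\in K$.

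\begin{theorem}\label{thm:post}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\kappa>1+1/\alpha$. With $C$ offline solves and
$\lceil\log_\kappa\log n\rceil+1$ cycles of $q$ solves, one can achieve the posterior
error $Cn^{1+\alpha}(n^{-\alpha\kappa}+\eta(q))$. This tends to zero as $n\to\infty$
for $q=\lceil n^{1+1/\alpha}(\log n)^C\rceil$.
\item[(ii)] Let $\kappa<1+1/\alpha$. Every algorithm with at most $\exp(n^c)$ solves,
in any number of cycles, has posterior error $1-o(1)$ as $n\to\infty$.
\item[(iii)] Let $\kappa>1$. If an algorithm with budget $(N,N,J)$ has posterior error
at most $1/4$, then $(C\log N)^{\kappa^{J+1}}\ge n^\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (iii) are proved in Appendix~\ref{app:post} and part (ii) in
Section~\ref{sec:mode}.
\end{proof}

By (iii), the number of cycles in (i) is optimal to leading order among algorithms of
polynomial cost. The last result of this section completes Table~\ref{tab}.

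\begin{proposition}\label{prop:analytic}
Replace Assumption~\ref{as:smooth} by the condition $\|D^p\G\|\le M^pp!$ on $K_1$ for
all $p\ge1$. Then for every $0<\alpha'<\alpha$ and every $J$,
\[
 c\big[N^{-\alpha\theta}e^{-C\sqrt{\log N}}+\delta^\theta\big]\le e(N,N,J)\le e(N,0,0)
 \le C_{\alpha'}\big[N^{-\alpha'\theta}+\delta^\theta\big].
\]
\end{proposition}

\begin{proof}
Section~\ref{sec:ex} obtains both terms of the lower bound from linear maps. The upper
bound is proved in Appendix~\ref{app:rest}.
\end{proof}

\begin{remark}
Except for those of Section~\ref{sec:linear}, all lower bounds remain true, with the
same proofs, if a solve also returns every derivative of $\G$. Adjoint solvers and
derivative-informed training therefore change neither threshold, and they do not
reduce the number of cycles.
\end{remark}

\section{Worst-case examples}\label{sec:ex}

In each example we draw $(\G,\md)$ at random and bound the average error from below.
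We compare the real run of an algorithm with an \emph{ideal run}, which has the same
data and internal randomness but receives its answers from a simpler map. The two runs
coincide unless the two maps give different answers at some query of the ideal run.
Outputs are padded with zeros to length $N_y$. The constants that arise in checking
admissibility depend only on $\alpha,s,\theta$, and $M_0$ is the largest of them.

\paragraph{Vertices and cutoffs.}
A \emph{random vertex} on $I\subset I(p)$ is a vector $x$ supported on $I$ with
independent, equally likely entries $\pm(2p)^{-\alpha-1/2}$. It lies in $K$. Let
\[
 S_x=\{m:\ \|m_I-x\|\le\|x\|/2\}.
\]
If $m\in S_x$, then $\langle x,m_I/\|m_I\|\rangle\ge\frac{\sqrt3}2\|x\|$. So for each
fixed $m\in\mathcal M$, Hoeffding's inequality gives
\begin{equation}\label{miss}
 \PP(m\in S_x)\le e^{-|I|/4}.
\end{equation}
Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[0,\frac1{16}]$ and $0$ on
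$[\frac15,\infty)$, and put $\chi_x(m)=\psi(\|m_I-x\|^2/\|x\|^2)$. This function
vanishes, with all its derivatives, outside $S_x$. The derivatives of
$z\mapsto\psi(\|z\|^2)$ have operator norms bounded independently of the dimension.
Since $\|x\|\le1$, scaling gives
\begin{equation}\label{cut}
 \|D\chi_x\|\le C\|x\|^{-1},\qquad |\chi_x|_s\le C\|x\|^{-s}.
\end{equation}

\paragraph{A base operator.}
Let $\beta=\alpha/\theta-\alpha$ and $Wm=(j^{-\beta}m_j)_{j\le n}$. A vertex $x$ on
$I(p)$ satisfies
\begin{equation}\label{size}
 \|x\|=2^{-\alpha-1/2}p^{-\alpha},\qquad \|Wx\|\le p^{-\alpha/\theta}.
\end{equation}
We also have
\begin{equation}\label{Wstab}
 \|v\|\le C(\|Wv\|+\delta)^\theta\qquad(v\in4K).
\end{equation}
To see this, put $t=\|Wv\|+\delta$. The claim is clear if $t\ge1$. Otherwise
$p=\lfloor t^{-\theta/\alpha}\rfloor$ lies in $[1,n]$, and \eqref{tail} gives
$\|v\|\le p^\beta t+Cp^{-\alpha}\le Ct^\theta$.

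\paragraph{The term $\delta^\theta$.}
Let $j$ be the first index with $b_j\le\delta^\theta$, so that
$b_j\ge c\delta^\theta$. Let $\G$ set the $j$th coordinate to zero and then apply $W$.
This linear map is admissible by \eqref{Wstab}. The two truths with $j$th coordinate
$\pm b_j$ and all other coordinates zero give the same data. Hence
\begin{equation}\label{floor}
 e(N,Q,J)\ge c\delta^\theta\quad\text{for every budget.}
\end{equation}

In Examples 1--3 we put $d=\lceil8\log N\rceil$, so that $e^{-d/4}\le N^{-2}$.

\subsection{Example 1: A chain of hidden shifts}\label{sec:chain}

Let $\kappa>1$. We hide each piece of the truth in a region that can be found only
after the preceding piece is known. Arguments that reveal one piece per round go back
to Nemirovski's work on parallel optimization \cite{Nem}; see also \cite{DRY}.

Let $d_0=d$ and $d_{t+1}=\lceil2^{t+1}d_t^\kappa\rceil$. The blocks $I(d_t)$ are
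disjoint. From $\log d_{t+1}\le\kappa\log d_t+(t+2)\log2$ we get
$d_t\le(Cd)^{\kappa^t}$. Let $x_0,\dots,x_{J+1}$ be independent random vertices on
these blocks, and put
\[
 \Psi_t(m)=m-\sum_{l=0}^{t-1}\chi_{x_l}(m)\,x_{l+1},\qquad
 \G=W\Psi_{J+1},\qquad \md=x_0+\dots+x_{J+1}\in K .
\]

By \eqref{cut} and \eqref{size},
\[
 |\G|_s\le1+C\sum_l d_{l+1}^{-\alpha/\theta}d_l^{\alpha s}
 \le1+C\sum_l2^{-(l+1)\alpha/\theta}\le C .
\]
The sum in $\Psi_{J+1}$ takes values in $K$. Its Lipschitz constant is at most
$C\sum_l(d_l/d_{l+1})^\alpha\le Cd^{-\alpha(\kappa-1)}\le\frac12$. So
$\|m-m'\|\le2\|\Psi_{J+1}(m)-\Psi_{J+1}(m')\|$, and \eqref{Wstab} shows that $\G$ is
admissible.

Since $\chi_{x_l}(\md)=1$ for every $l$, the data are $y=Wx_0+\sigma\xi$. Call the
offline stage ``stage $0$'' and cycle $t$ ``stage $t$''. In the ideal run, answer stage
$t$ with $W\Psi_t$. The map $\Psi_0$ is the identity, and $\Psi_t$ depends only on
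$x_0,\dots,x_t$. Hence the queries of stage $t$ are independent of $(x_l)_{l\ge t}$,
and the output is independent of $x_{J+1}$.

An ideal answer in stage $t$ is correct unless the query lies in $S_{x_l}$ for some
$l\ge t$. By \eqref{miss}, the two runs differ with probability at most
$2N\sum_le^{-d_l/4}\le4/N$. The ideal output lies in $S_{x_{J+1}}$ with probability at
most $N^{-2}$. Therefore
\begin{equation}\label{chain}
 \|\widehat m-\md\|\ge\tfrac12\|x_{J+1}\|\ge c(C\log N)^{-\alpha\kappa^{J+1}}
 \quad\text{with probability at least }\tfrac34 .
\end{equation}
This gives the first term of the lower bound in Theorem~\ref{thm:cycles}(ii).

\subsection{Example 2: A solution that hides its own location}

Let $\kappa\le1$. A cutoff can now be tall enough to erase its own position from the
data. Let $x$ and $z$ be independent random vertices on the disjoint blocks $I(d)$ and
$I(\lceil d^\kappa/4\rceil)$. Put $\omega=d^{-\alpha s}$, $\md=x+z$ and
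\[
 \G(m)=\Big(W\big(m-\chi_x(m)\md\big),\ \omega\big(1-\chi_x(m)\big)\Big).
\]
By \eqref{size} and $1/\theta\ge s$, we have $\|W\md\|\le C\omega$. Then \eqref{cut}
gives $|\G|_s\le C$. The last component of $\G$ controls the change in $\chi_x$, so
\[
 \|W(m-m')\|\le\|\G(m)-\G(m')\|+C\omega|\chi_x(m)-\chi_x(m')|\le C\|\G(m)-\G(m')\|.
\]
By \eqref{Wstab}, $\G$ is admissible.

Here $\G(\md)=0$, and $\G(m)=(Wm,\omega)$ outside $S_x$. The ideal run that always
receives the answer $(Wm,\omega)$ is independent of $(x,z)$, whatever the number of
cycles. By \eqref{miss}, it differs from the real run with probability at most $2/N$.
Every vector is at distance at least $\|z\|$ from $z$ or from $-z$. So with probability
at least $\frac12-\frac2N$ the error is at least $\|z\|\ge cd^{-\alpha\kappa}$. Together
with \eqref{floor}, this proves Theorem~\ref{thm:cycles}(i).

\subsection{Example 3: A hidden linear system}\label{sec:linear}

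The next lemma gives a well-conditioned system $Av=f$ with $f$ known. From $q$ forward
products, one cannot find even the sign of a certain functional of its solution. The
proof is in Appendix~\ref{app:haar}.

\begin{lemma}\label{lem:haar}
Let $L=\lceil\sqrt{\log q}\,\rceil$, $D=8^Lq$ and $E=I(LD)$. There is a number
$\lambda\in[q^{-\alpha}e^{-CL},q^{-\alpha}]$, and there are a random matrix $A$ on
$\R^E$, random vectors $v,w\in\R^E$ and a fair random sign $\varsigma$, with the
following properties as $q\to\infty$.
\begin{enumerate}
\item[(a)] The singular values of $A$ lie in $[\frac12,\frac32]$, and $Av$ is not random.
\item[(b)] With probability $1-o(1)$, we have $v\in K$, $\|w\|\le3$ and
$\lambda/4\le\varsigma\langle w,v\rangle\le\lambda$.
\item[(c)] A randomized algorithm that makes $q$ adaptive evaluations of
$z\mapsto(Az,\langle w,z\rangle)$ guesses $\varsigma$ with probability at most
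$\frac12+o(1)$.
\end{enumerate}
\end{lemma}

We treat two cases together.
\begin{itemize}
\item \emph{Case I}, for Theorem~\ref{thm:cycles}(ii) and
Proposition~\ref{prop:analytic}. Let $q=2N$, $\omega=1$, $x=0$ and $\chi\equiv1$.
\item \emph{Case II}, for Theorem~\ref{thm:online}(ii). Let $q=Q$ and
$\omega=d^{-\alpha s}$. Let $x$ be an independent random vertex on $I(d)$, and
$\chi=\chi_x$.
\end{itemize}
We show that the error is at least
$c\,\omega^\theta q^{-\alpha\theta}e^{-CL}$, which is the required bound in both cases.
If $2LD>n$, then $\delta\ge q^{-\alpha}e^{-CL}$ and \eqref{floor} suffices. So assume
$2LD\le n$.

Let $j$ be the first index with $b_j\le(\omega\lambda)^\theta$, so that
$b_j\ge c(\omega\lambda)^\theta$. In Case II, the hypothesis on $Q$ makes $q$ larger
than any prescribed fixed power of $d$. In both cases we get $b_q\le\omega\lambda$,
hence $j\le q<LD$. In Case II we also get $b_j\le q^{-\alpha\theta}<b_{2d}$, hence
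$j>2d$. Put $R=\{1,\dots,n\}\setminus(E\cup\{j\})$ and
\[
 \G(m)=\Big(m_R,\ \ \omega\chi(m)Am_E,\ \ \omega(1-\chi(m))m_E,\ \
 \frac{\omega\lambda}{b_j}m_j-\omega\chi(m)\langle w,m_E\rangle\Big).
\]
This map is linear in Case I. Let $\md$ equal $x+v$, except that
$\md_j=b_j\langle w,v\rangle/\lambda$. Then $\G(\md)=(x_R,\omega Av,0,0)$, which
depends only on $x$.

On the event in (b), we have $\md\in K$, and $|\G|_s\le C$ by \eqref{cut} and the
product rule. To check stability, take $m,m'\in K$ and put $h=m-m'$ and
$t=\|\G(m)-\G(m')\|\le C$. Then $\|h_R\|\le t$. Since $\chi$ depends only on
coordinates in $R$, \eqref{cut} gives $\omega|\chi(m)-\chi(m')|\le Ct$. Replacing
$\chi(m')$ by $\chi(m)$ therefore changes $\G(m')$ by at most $Ct$. The last three
components now give
\[
 \omega\|h_E\|\le Ct,\qquad \omega\lambda|h_j|/b_j\le Ct .
\]
Since $h\in2K$, it follows that
\[
 |h_j|\le Cb_j\min\Big\{1,\frac t{\omega\lambda}\Big\}\le Ct^\theta,\qquad
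 \|h_E\|\le C\min\Big\{\frac t\omega,\,q^{-\alpha}\Big\}
 \le Ct^\theta\,\omega^{-\theta}q^{-\alpha(1-\theta)}\le Ct^\theta .
\]
The last step uses $\omega=1$ in Case I, and $\theta<1$ with $q\ge(\log N)^C$ in Case
II. The coordinates beyond $n$ contribute at most $C\delta$. So $\G$ is admissible.

In Case I, each solve can be computed from one evaluation as in (c). In Case II, let
the ideal run answer the offline stage with $\chi$ replaced by $0$, and the online
stage correctly. By \eqref{miss}, it differs from the real run with probability at most
$1/N$. Its offline answers do not involve $(A,w)$. Given $x$, each of its online solves
can be computed from one evaluation as in (c).

In both cases (b) and (c) show that, with probability at least $\frac14$, the instance
is admissible, $\varsigma\md_j\ge b_j/4$ and $\varsigma\widehat m_j\le0$. The
worst-case expected error is thus at least $b_j/16\ge c(\omega\lambda)^\theta$, as
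required.

\subsection{Example 4: A hidden posterior mode}\label{sec:mode}

We prove Theorem~\ref{thm:post}(ii). Hidden bumps are a standard device in lower bounds
for sampling; see for example \cite{HB}. Here the bump may be far below the noise
level. It matters because the prior pulls the posterior away from an atypical truth,
and the resulting residual amplifies the bump in the likelihood.

Let $\mu=1+\alpha-\alpha\kappa>0$. In this example put
\[
 d=\big\lfloor n^{\min\{\theta,\mu\}/3}\big\rfloor,\qquad
 p=\big\lceil(\sqrt d\,n^{\alpha\theta})^{1/(\alpha+1/2)}\big\rceil,\qquad
 \omega=d^2\delta/n .
\]
For large $n$ we have $d\le p\le n/2$. Also $\omega\le\delta^\kappa$ and
$\omega=o(\delta)$. Let $x$ be a random vertex on $I=\{p,\dots,p+d-1\}\subset I(p)$.
Then $\|x\|\ge c\delta^\theta$, and $\|m_I\|\le\delta^\theta$ for $m\in K$. With
$R=\{1,\dots,n\}\setminus I$, define
\[
 u(m)=n^{-1/2}\sum_{n<j\le2n}m_j,\qquad
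 \G(m)=\big(m_R,\ u(m)+\omega\chi_x(m)\big).
\]
By \eqref{cut}, $|\G|_s\le C$. For $m,m'\in K$ we have
$\|m-m'\|\le\|(m-m')_R\|+C\delta^\theta$, so $\G$ is admissible.

Let $\md_j=b_j$ for $n<j\le2n$ and $\md_j=0$ otherwise. Then $\chi_x(\md)=0$, so the
data do not depend on $x$. Since $u(\md)\ge2^{-\alpha-1/2}\delta$ and
$\sigma=\delta/\sqrt n$, the observation $y_*$ of the last component satisfies
$y_*\ge c\delta$ with probability $1-o(1)$. We work on this event.

The prior is a product measure. So the posterior marginal of $m_I$ has a density,
relative to its prior, proportional to $f(y_*-\omega\chi_x(m))$, where
\[
 f(z)=\int\exp\Big(-\frac{(z-u)^2}{2\sigma^2}\Big)\,\mathrm d\nu_0 .
\]
This is a convolution of log-concave functions, hence log-concave. Under the prior, $u$
has variance at most $\sigma^2$, and $\int e^{tu}\,\mathrm d\nu_0\le e^{t^2\sigma^2/2}$
by Hoeffding's lemma. Jensen's inequality gives $f(0)\ge e^{-1/2}$. The inequality
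$(z-u)^2\ge\frac34z^2-zu$ gives $f(z)\le e^{-z^2/(4\sigma^2)}$. For large $n$,
concavity of $\log f$ on $[0,y_*]$ now yields
\[
 \log\frac{f(y_*-\omega)}{f(y_*)}\ge\frac\omega{y_*}\log\frac{f(0)}{f(y_*)}
 \ge\frac\omega{y_*}\Big(\frac{y_*^2}{4\sigma^2}-\frac12\Big)
 \ge\frac{c\,\omega\delta}{\sigma^2}=cd^2 .
\]
The set $\{\chi_x=1\}$ contains the box $\{|m_j-x_j|\le|x_j|/4,\ j\in I\}$, whose prior
mass is at least $e^{-Cd}$. Therefore $\nu(S_x)\ge1-e^{Cd-cd^2}=1-o(1)$.

The ideal run that receives the answers $(m_R,u(m))$ is independent of $x$. By
\eqref{miss}, an algorithm with at most $e^{d/8}$ solves therefore has
$\E\,\widehat\nu(S_x)\le(e^{d/8}+1)e^{-d/4}=o(1)$. This proves
Theorem~\ref{thm:post}(ii). The same argument shows that the algorithm cannot produce
even one approximate posterior sample.

\section{Conclusion}\label{sec:conc}

In the minimax sense, the conjecture of Gao, Yan and Zhou holds for $C^s$ operators
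exactly when $s\theta>1$. There, repeated retraining near an anchor turns an exponential
cost into a polynomial one, and it is optimal cycle by cycle. Approximating the whole
posterior requires more smoothness than locating the truth.

The results have limits. We count exact solves only. The minimization of \eqref{crit}
may be expensive, and we do not analyze gradient training of networks or Kalman
samplers. The lower bounds concern classes of operators, so the structure of a particular
PDE may allow more. The borderline $s\theta=1+1/\alpha$ and the exact exponents of the
cost of posterior approximation are not settled here.

\appendix

\section{Proof of Theorem~\ref{thm:post}(i) and (iii)}\label{app:post}

Steps 1 and 2 adapt the testing argument of \cite{GGV}. For $g\in\R^{N_y}$, put
\[
 \Lambda(g)=\exp\big((\|y-\gd\|^2-\|y-g\|^2)/(2\sigma^2)\big),\qquad
 Z=\int\Lambda(\G)\,\mathrm d\nu_0 .
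\]
For any event $H$ determined by $y$, we have $\E[\Lambda(g)1_H]=\PP_g(H)$, where
$y\sim\mathcal N(g,\sigma^2I)$ under $\PP_g$.

\emph{Step 1: the evidence.} Let $\bar g$ be the prior average of $\G$ over
$B(\md,\delta)$, so that $\|\bar g-\gd\|\le M\delta$. Lemma~\ref{lem:geom} and Jensen's
inequality give $\log Z\ge-Cn+\langle\xi,\bar g-\gd\rangle/\sigma$. The last term is a
centered Gaussian with variance at most $M^2n$. Hence $Z\ge e^{-C_4n}$ with probability
at least $1-e^{-n}$.

\emph{Step 2: points with a large misfit.} Let
$F=\{m\in K:\|\G(m)-\gd\|>C_5\delta\}$, with $C_5$ large. Take $m\in F$ and any $g$
within $\delta$ of $\G(m)$. Choose $m'\in\X$ within $\delta$ of $m$, and let $u$ be the
unit vector along $\G(m')-\gd$. On $\Omega$ we have
$\langle y-\gd,u\rangle\le C_1\delta$. Under $\PP_g$, this variable has variance
$\sigma^2$ and mean at least $(C_5-2M-1)\delta$. So, for large $C_5$,
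\begin{equation}\label{far}
 \E[\Lambda(g)1_\Omega]=\PP_g(\Omega)\le e^{-C_5^2n/8}.
\end{equation}
Take $g=\G(m)$, integrate over $F$, and use Markov's inequality and Step 1. We find that
$\nu(F)\le e^{-n}$ with probability at least $1-3e^{-n}$. By
Assumption~\ref{as:stab}, $K\setminus F\subset B(\md,C\delta^\theta)$.

\emph{Proof of (iii).} Steps 1 and 2 hold for every $\kappa$. If the posterior error is
at most $\frac14$, a draw from $\widehat\nu$ therefore lies within $C\delta^\theta$ of
$\md$ with probability at least $\frac34-4e^{-n}>\frac14$. This draw is the output of an
algorithm with budget $(N,N,J)$. Comparison with \eqref{chain} gives
$c(C\log N)^{-\alpha\kappa^{J+1}}\le Cn^{-\alpha\theta}$, which is (iii).

\emph{Step 3: the algorithm for (i).} Run Algorithm 1 with $N$ a large constant and
$J=\lceil\log_\kappa\log n\rceil$. Use one more cycle to build $T_{\hat a}$ at
$\hat a=a_{J+1}$. With $B_a=K\cap B(a,C_6\delta^\theta)$, return
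\[
 \widehat\nu(\mathrm dm)\propto1_{B_{\hat a}}(m)
 \exp\big(-\|y-T_{\hat a}(m)\|^2/(2\sigma^2)\big)\,\nu_0(\mathrm dm).
\]
By \eqref{local}, on each $B_a$ we have
$\|\G-T_a\|\le\varepsilon:=MC_6^s\delta^\kappa+\eta(q)$. We may assume
$\varepsilon n^{1+\alpha}\le1$, since otherwise (i) is trivial. In particular
$\varepsilon\le\delta$. Proposition~\ref{prop:upper} then gives
$\|\hat a-\md\|\le C\delta^\theta$ on $\Omega$, with $C$ independent of $C_6$. We choose
$C_6$, after $C_5$, so large that $K\setminus F\subset B_{\hat a}$ on $\Omega$.

\emph{Step 4: comparison of the likelihoods.} The anchor $\hat a$ depends on the noise,
so we treat all $a\in\X$ at once. Let
\[
 H_a=\big\{m\in B_a\setminus F:\ |\langle y-\gd,\G(m)-T_a(m)\rangle|
 \le(2C_5+1)\delta\varepsilon\big\}.
\]
Take $m\in B_a\setminus F$ and $g\in\{\G(m),T_a(m)\}$. Under $\PP_g$, the inner product
above has mean at most $(C_5+1)\delta\varepsilon$ in absolute value, and standard
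deviation at most $\sigma\varepsilon$. So $\PP_g(m\notin H_a)\le2e^{-C_5^2n/2}$. Now put
\[
 Y=\int_F\Lambda(\G)\,\mathrm d\nu_0+\sum_{a\in\X}\int_{B_a\setminus H_a}
 \big(\Lambda(\G)+\Lambda(T_a)\big)\,\mathrm d\nu_0 .
\]
The last bound, \eqref{far} and $\log|\X|\le Cn$ give
$\E[Y1_\Omega]\le e^{-(C_4+2)n}$ for a sufficiently large $C_5$, which does not depend on
$C_6$. So with probability at least $1-3e^{-n}$, the event $\Omega$ holds and
$Y\le e^{-n}Z$.

On $H_{\hat a}$ we have
\[
 \Big|\log\frac{\Lambda(\G)}{\Lambda(T_{\hat a})}\Big|
 =\frac1{\sigma^2}\Big|\Big\langle y-\frac{\G+T_{\hat a}}2,\ \G-T_{\hat a}\Big\rangle\Big|
 \le\frac{C\delta\varepsilon}{\sigma^2}=C\varepsilon n^{1+\alpha}.
\]
On the event just described, $K\setminus H_{\hat a}$ is contained in
$F\cup(B_{\hat a}\setminus H_{\hat a})$. Therefore
\[
 \TV(\widehat\nu,\nu)\le\frac1Z\int\big|\Lambda(\G)-1_{B_{\hat a}}
 \Lambda(T_{\hat a})\big|\,\mathrm d\nu_0\le C\varepsilon n^{1+\alpha}+e^{-n}.
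\]
Taking expectations proves (i).\qed

\section{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

Products of random orthogonal matrices were used for query lower bounds, in a different
model, by Tal \cite{Tal}. Removing adaptivity by rotation invariance is standard
\cite{SWYZ}.

\emph{Step 1: construction.} Identify $\R^E$ with $(\R^D)^L$. Let $U_1,\dots,U_L$ and
$V_2,\dots,V_L$ be Haar orthogonal $D\times D$ matrices, let $g\sim\mathcal N(0,I/D)$,
and let $\varsigma$ be a fair sign, all independent. Fix a unit vector $e\in\R^D$ and put
\[
 (Az)_1=U_1z_1,\quad (Az)_i=U_iz_i-\tfrac12V_iz_{i-1},\qquad
 u_1=U_1^{\mathsf T}e,\quad u_i=U_i^{\mathsf T}V_iu_{i-1}\qquad(i\ge2).
\]
With $\rho=(2LD)^{-\alpha-1/2}\sqrt D/\log D$, let
\[
 v=(2^{1-i}\rho\,u_i)_{i\le L},\qquad w=(0,\dots,0,\ \tfrac12\varsigma u_L+g),\qquad
 \lambda=2^{1-L}\rho .
\]
Then $\lambda$ lies in the stated range. The matrix $A$ is within $\frac12$ of an
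orthogonal matrix in operator norm, and $Av=(\rho e,0,\dots,0)$. This proves (a).

Each $u_i$ is uniform on the sphere. So all entries of all $u_i$ are at most
$\log D/\sqrt D$ in absolute value, except with probability at most
$2LDe^{-(\log D)^2/2}$. In that case $v\in K$. With probability $1-o(1)$ we also have
$\|g\|\le2$ and $|\langle g,u_L\rangle|\le\frac14$. Since
$\langle w,v\rangle=\lambda(\varsigma/2+\langle g,u_L\rangle)$, this proves (b).

\emph{Step 2: removing adaptivity.} Write $Bz=(Az,\langle w,z\rangle)$. Fix $\varsigma$
and the internal randomness of the algorithm. For orthogonal matrices $R_i$, replacing
$B$ by $B\operatorname{diag}(R_i)$ replaces $U_i,V_i,u_i,g$ by
$U_iR_i,\ V_iR_{i-1},\ R_i^{\mathsf T}u_i,\ R_L^{\mathsf T}g$. So the law of $B$ is
invariant under block-diagonal orthogonal maps.

Let $Y_l$ be the span of the first $l$ coordinates of every block. We construct
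block-diagonal orthogonal matrices $R^{(l)}$, each determined by the first $l$ queries,
such that these queries lie in $R^{(l)}Y_l$ and $BR^{(l)}$ has the law of $B$. Start
with $R^{(0)}=I$. The restriction of $BR^{(l)}$ to $Y_l$ determines the first $l$
answers, and hence the next query. So we can choose a block-diagonal orthogonal $S$,
determined by this restriction and equal to the identity on $Y_l$, such that the next
query lies in $R^{(l)}SY_{l+1}$. Conditionally on the restriction, the law of $BR^{(l)}$
is invariant under all block-diagonal orthogonal maps that fix $Y_l$ pointwise. Hence
$R^{(l+1)}=R^{(l)}S$ has the required properties.

The whole run is a fixed function of the restriction of $BR^{(q)}$ to $Y_q$. Let $\Pi$
be the projection of $\R^D$ onto its first $q$ coordinates. It remains to show that the
laws of
\begin{equation}\label{view}
 \big((U_i\Pi)_i,\ (V_i\Pi)_i,\ \Pi w_L\big)
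\end{equation}
for $\varsigma=1$ and $\varsigma=-1$ are $o(1)$ apart in total variation.

\emph{Step 3: a contracting coupling.} Put $u'_1=-u_1$. Given $u_{i-1}$ and $u'_{i-1}$,
choose an orthogonal $R_{i-1}$ that is the identity on the range of $\Pi$ and turns
$(I-\Pi)u'_{i-1}$ into the direction of $(I-\Pi)u_{i-1}$. Set
\[
 V'_i=V_iR_{i-1},\qquad u'_i=U_i^{\mathsf T}V'_iu'_{i-1}.
\]
Since $R_{i-1}$ depends only on earlier matrices, $(U_i,V'_i)_i$ has the same law as
$(U_i,V_i)_i$. Moreover $V'_i\Pi=V_i\Pi$. The construction of Step 1, applied to the
primed matrices, produces the vectors $-u'_i$. So the original system with
$\varsigma=1$ and the primed system with $\varsigma=-1$ give the same matrices in
\eqref{view}. Their last entries are $\Pi(u_L/2+g)$ and $\Pi(u'_L/2+g)$.

Let $\gamma=q/D=8^{-L}$ and $\Delta_i=\|\Pi(u_i-u'_i)\|^2$, so that
$\E\Delta_1=4\gamma$. Let $H_i$ be the event that $\|\Pi u_l\|^2\le\frac12$ and
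$\|\Pi u'_l\|^2\le\frac12$ for all $l<i$. Markov's inequality gives
$\PP(H_L^c)\le4L\gamma$. The function $t\mapsto\sqrt{1-t^2}$ is $1$-Lipschitz on
$[0,1/\sqrt2]$. So on $H_i$,
\[
 \|u_{i-1}-R_{i-1}u'_{i-1}\|^2=\Delta_{i-1}
 +\big(\|(I-\Pi)u_{i-1}\|-\|(I-\Pi)u'_{i-1}\|\big)^2\le2\Delta_{i-1}.
\]
Now $u_i-u'_i=U_i^{\mathsf T}V_i(u_{i-1}-R_{i-1}u'_{i-1})$, and $U_i^{\mathsf T}V_i$ is
Haar distributed and independent of the earlier matrices. Hence
$\E[\Delta_i1_{H_i}]\le2\gamma\,\E[\Delta_{i-1}1_{H_{i-1}}]$, and so
$\E[\Delta_L1_{H_L}]\le2(2\gamma)^L$.

Given all the matrices, the two last entries are Gaussian with covariance $\Pi/D$, and
their total variation distance is at most $\sqrt{D\Delta_L}$. The distance between the
two laws of \eqref{view} is thus at most $4L\gamma+(2D(2\gamma)^L)^{1/2}$. Since
$q\le e^{L^2}$, we have $D(2\gamma)^L\le16^L(e/8)^{L^2}\to0$. This proves (c).\qed

\section{The remaining upper bounds}\label{app:rest}

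\begin{proof}[Proof of Theorem~\ref{thm:online}(i)]
We use defect correction \cite{EH}. Run steps 1 and 2 of Algorithm 1 with $r$ a small
constant, and divide the $N$ solves equally among the boundedly many anchors. Then
Lemma~\ref{lem:local} holds with a value $\eta\le CN^{-\alpha}(\log N)^C$. We may assume
that $\eta+\delta$ is at most a small constant times $r$, since otherwise the claim is
trivial. As $s>1$, \eqref{step} gives $\|a_1-\md\|\le r$. Choose $a\in\mathcal A$ within
$r$ of $a_1$. The ball $B(a,3r)$ then contains a point $m^*\in\X$ within $\delta$ of
$\md$.

In cycle $t$, make one solve at $a_t$ and put $\widehat\G_t=T_a+\G(a_t)-T_a(a_t)$. Let
$a_{t+1}$ minimize $\|y-\widehat\G_t(m)\|$ over $\X\cap B(a,3r)$. On $K\cap B(a,3r)$ we
have $\|D(\G-P_a)\|\le M(3r)^{s-1}$. By Lemma~\ref{lem:local}, on this set
\[
 \|\G(m)-\widehat\G_t(m)\|\le M(3r)^{s-1}\|m-a_t\|+2\eta .
\]
Add to $\mathcal S$ all vectors $T_a(m)+\G(m')-T_a(m')$ with $a\in\mathcal A$ and
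$m,m'\in\X$. Compare $a_{t+1}$ with $m^*$ through \eqref{contrast}, and apply
Assumption~\ref{as:stab}. On $\Omega$, the errors $r_t=\|a_t-\md\|$ satisfy
\[
 r_{t+1}\le C\big[r^{s-1}(r_t+r_{t+1})+\eta+\delta\big],
\]
with $C$ independent of $r$. For small $r$ this gives
$r_{t+1}\le r_t/2+C(\eta+\delta)$. Hence $r_{J+1}\le N^{-\alpha}+C(\eta+\delta)$. The
complement of $\Omega$ contributes at most $Ce^{-n}\le C\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:analytic}]
Fix $\alpha''\in(\alpha',\alpha)$ and put $\tau=\alpha''/\alpha'-1$. Constants may now
depend on $\alpha'$. Choose an integer $i_0$, and then $r\in(0,1]$, such that
\[
 2^{1-i_0}\sum_{i\ge0}2^{-\tau i}\le\tfrac12,\qquad
 M2^{\alpha''i_0}\sum_{i\ge0}2^{\alpha''i}\min\{r,2^{1-\alpha i}\}\le\tfrac12 .
\]
Then $Mr\le\frac12$. So for $a,m\in K$ with $\|m-a\|\le r$, the expansion
\eqref{expand} with $k=\infty$ converges to $\G(m)$. Give each term the level
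$l=i_1+\dots+i_p+pi_0$, and keep the terms with $l\le L$.

A term has norm at most $M^p\prod_{h\le p}\min\{r,2^{1-\alpha i_h}\}$. Multiply each
discarded term by $2^{\alpha''(l-L)}\ge1$ and sum. The truncation error is then at most
$2^{-\alpha''L}\sum_{p\ge1}2^{-p}=2^{-\alpha''L}$.

A kept term can be approximated to any accuracy by finite differences with
$2^{p+i_1+\dots+i_p}$ solves. Multiply this count by $2^{(1+\tau)(L-l)}\ge1$ and sum.
The number of solves is then at most $1+2^{(1+\tau)L}$.

Do this at every point of a fixed $r$-net of $K$. With $N$ offline solves we obtain a
surrogate $\widehat\G$ with $\sup_K\|\G-\widehat\G\|\le CN^{-\alpha'}$. Minimize
$\|y-\widehat\G(m)\|$ over $\X$. Then \eqref{contrast} with
$\mathcal S=\widehat\G(\X)$, and Assumption~\ref{as:stab}, give the claim.
\end{proof}

\end{document}
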